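# Local minima of spiked Gaussian quadratic forms on convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize the quadratic form of $W-vv^T$, where $W$ is a GOE matrix, over the unit vectors of a closed convex cone containing $v$. For every such cone, outside an event of explicitly bounded probability, at most one critical vector has inner product with $v$ above a prescribed level. That vector can be coupled to coincide with the normalized projection of a shifted Gaussian vector. If $v$ also lies in the dual cone and $\|v\|^2$ is sufficiently far above the Gaussian width of the cone, this determines the law of the global minimizer up to a small error in total variation. For pointed polyhedral cones of growing width and a spike of critical size, we express the limiting mean number of local minimal values through the Tracy–Widom law.

**Keywords** Convex cones · Cone-constrained eigenvalues · Spiked random matrices · Kac–Rice formula

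**Mathematics Subject Classifications** 15A18 · 60B20 · 90C26

## 1 Introduction

### 1.1 The problem and the goals of this paper

Let $\mathbb S_n$ be the unit sphere of $\mathbb R^n$. Throughout, $K\neq\{0\}$ is a closed convex cone in $\mathbb R^n$, $K^+$ is its dual cone, and $\Pi$ is the metric projection onto $K$. For a symmetric matrix $A$, consider the problem

$$\text{minimize }\langle x,Ax\rangle,\qquad x\in K\cap\mathbb S_n. \tag{1}$$

A feasible $x$ is a *critical vector* if its multiplier $y=Ax-\langle x,Ax\rangle x$ lies in $K^+$. Every local solution is critical. The critical values form the set $\sigma(A,K)$, and the local minimal values form $\sigma_{\rm locmin}(A,K)$.

Seeger and Torki [19] asked how many local minimal values there are, and when a local solution is global. Their bounds count faces and are exponential in $n$ for the Pareto cone $\mathbb R^n_+$. Without polyhedrality, $\sigma(A,K)$ can be uncountable [12,19], although it is finite for definable cones [17].

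We study these questions for a rank-one signal in Gaussian noise. Write

$$\begin{aligned}
W=W_n&\equiv\text{GOE matrix: symmetric, with independent } W_{ik}\sim N(0,1)\ (i<k),\ W_{ii}\sim N(0,2),\\
g&\equiv\text{standard Gaussian vector in }\mathbb R^n,\\
\omega=\omega(K)&\equiv\mathbb E\|\Pi g\|,\text{ the Gaussian width of }K.
\end{aligned}$$

Our main model is

$$A=W-vv^T,\qquad v\in K\setminus\{0\}. \tag{2}$$

We compare the nonconvex problem (1) with an equation in one real unknown,

$$m=\frac{\langle v,\Pi(g+mv)\rangle}{\|\Pi(g+mv)\|}. \tag{3}$$

The letters $C,c$ denote positive absolute constants that may change from line to line. With this convention, put

$$\varepsilon_t=C\,(n+\|v\|^2)^5\exp\Big(-\frac{c\,t^6}{\sqrt n+\|v\|^2}\Big),\qquad 0<t\le\|v\|.$$

The paper has three goals.

- To prove, for every $K$ and every $v$ as in (2), that with probability at least $1-\varepsilon_t$ at most one critical vector satisfies $\langle v,x\rangle>t$. Under a suitable coupling it equals the normalization of $\Pi(g+mv)$, where $m>t$ solves (3) (Theorem 1).
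- To give conditions under which this vector is the global solution, assuming $v\in K\cap K^+$ (Theorem 2). For instance, if $\|v\|^2=\beta\sqrt n$ with fixed $\beta>\limsup\omega/\sqrt n$, we obtain the law of the global solution with exponentially small error in total variation.
- To find the limiting mean number of local minimal values when $K$ is pointed and polyhedral, $\omega\to\infty$, and the spike has either sign and size of order $\omega^{1/3}$ (Theorem 3).

All these results concern Gaussian noise. They do not improve the worst-case bounds of [19].

### 1.2 Relation to earlier work

Problem (1) with data (2) is the cone-constrained principal component analysis of Deshpande, Montanari and Richard [7]. Error bounds for general cones appear in [7,21]. The closest work is that of Montanari and Richard [16] on the Pareto cone. They find the limits of the optimal value and of the overlap with the signal, and they describe empirical averages of the iterates of an approximate algorithm. Equation (3) is a finite-dimensional form of their fixed-point equation. Here the cone is arbitrary, the critical vectors are counted, and the comparison holds for every measurable statistic of the exact solution. Even on the Pareto cone, the natural semidefinite relaxation is not tight for Gaussian noise [4].

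Counting critical points through GOE determinants is a standard method [2,10]. On the whole sphere, their disappearance under an external field is studied in [5,11], and a Tracy–Widom crossover for the mean number of minima appears in [10,11].

Our comparison is suggested by the fact that signed counts of critical points of a Gaussian field depend only on the metric it induces [1]. Panahi [18] compares zeros of Gaussian processes when the zero depends smoothly on the process. In our setting neither smoothness nor uniqueness is available beforehand.

## 2 Counting critical vectors on an arbitrary cone

Let
$$\mathcal N=\{(x,y):x\in K\cap\mathbb S_n,\ y\in K^+,\ \langle x,y\rangle=0\},\qquad \Omega=\{z:\Pi z\ne0\}.$$
By Moreau's decomposition, the formulas
$$\tau(z)=\|\Pi z\|,\qquad x(z)=\Pi z/\|\Pi z\|,\qquad y(z)=\Pi z-z$$
define a bijection from $\Omega$ onto $(0,\infty)\times\mathcal N$, with inverse $z=\tau x-y$.

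The map $\Pi$ is 1-Lipschitz and is the gradient of the convex function $\|\Pi z\|^2/2$. At almost every $z\in\Omega$ it therefore has a symmetric derivative with eigenvalues in $[0,1]$. This derivative fixes $x$. Choose measurably an orthonormal eigenbasis $f_1,\dots,f_{n-1}$ of $x^\perp$, with eigenvalues $d_i$. Differentiation in the direction $f_i$ gives

$$\dot\tau=0,\qquad \dot x=(d_i/\tau)f_i,\qquad \dot y=-(1-d_i)f_i. \tag{4}$$

In the direction $x$, one has $\dot\tau=1$ and $\dot x=\dot y=0$.

**Definition 1** Put $\Omega_1=\{z:1<\tau(z)<2\}$ and, for $S\subset\{1,\dots,n-1\}$,
$$\pi_S=\prod_{i\in S}\frac{d_i}{\tau}\prod_{i\notin S}(1-d_i).$$
The *facial measure* $\rho$ is the measure on triples $(x,y,E)$, with $(x,y)\in\mathcal N$ and $E$ a subspace of $x^\perp$, given by
$$\int F\,d\rho=\int_{\Omega_1}\sum_S\pi_S\,F\big(x(z),y(z),\operatorname{span}\{f_i:i\in S\}\big)\,dz.$$

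This is a conic variant of the curvature measures on the normal bundle [22]; compare also [15]. If $K$ is polyhedral, only one $S$ contributes at almost every $z$. In that case $E=\operatorname{span}F\cap x^\perp$, where $F$ is the face whose relative interior contains $x$.

Now fix any $v\in\mathbb R^n$ and a $C^1$ function $b$ on an open interval. We consider only points $x$ for which $m=\langle v,x\rangle$ lies in that interval. Define the random sets

$$\begin{aligned}
\mathcal X&=\{(x,y)\in\mathcal N: Wx-b(m)v+ux=y\text{ for some }u\in\mathbb R\},\\
\mathcal Z&=\{(x,y)\in\mathcal N: g+b(m)v=\tau x-y\text{ for some }\tau>0\}.
\end{aligned}$$

The scalars $u$ and $\tau$ are determined by the pair. To a triple $(x,y,E)$ attach
$$j=\dim E,\qquad s=m\,b(m),\qquad \theta=b'(m)\|P_Ev\|^2,\qquad p=y+b(m)(v-mx),$$
where $P_E$ is the orthogonal projection onto $E$. Let $\varphi_k$ be the standard Gaussian density in dimension $k$, and set
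$$d\nu=\varphi_{n-1}(p)\,d\rho,\qquad G(z)=z-b(\langle v,x(z)\rangle)\,v.$$
Under an integral against $\nu$, the symbols $u,\tau,Y$ denote the random variables

$$u\sim N(s,2),\qquad \tau\sim N(s,1),\qquad Y=W_j+uI-\theta e_je_j^T, \tag{5}$$

with $W_j$ independent of $u$ and $e_j$ the last coordinate vector. If $j=0$, then $Y$ counts as positive definite, $\det Y=1$, and terms containing $\theta$ are absent. We write $\mathbb E[X;B]$ for $\mathbb E[X\mathbf 1_B]$.

**Proposition 1** *Let $f\geq0$ be a Borel function. Then*

$$\mathbb E\sum_{\mathcal X}f(x,y,u)\le\int\mathbb E\big[f(x,y,u)|\det Y|\big]\,d\nu, \tag{6}$$

$$\mathbb E\sum_{\mathcal Z}f(x,y,\tau)\ge\int\mathbb E\big[f(x,y,\tau)(\tau^j-\theta\tau^{j-1});\tau>0\big]\,d\nu, \tag{7}$$

$$\int f(x(z),y(z),\tau(z))\,\varphi_n(G(z))\,dz=\int\mathbb E\big[f(x,y,\tau)\tau^j;\tau>0\big]\,d\nu. \tag{8}$$

*In (7), the negative part of the integrand is assumed integrable. If $K$ is polyhedral, $b(m)=\gamma m$ and $A=W-\gamma vv^T$, then*

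$$\mathbb E\sum_{x\text{ local solution to (1)}}f(-\langle x,Ax\rangle)=\int\mathbb E\big[f(u)\det Y;\,Y\succ0\big]\,d\nu. \tag{9}$$

*Proof* After splitting the sphere into finitely many pieces, we may use a smooth matrix $U(x)$ whose columns form an orthonormal basis of $x^\perp$. For $z\in\Omega_1$, $u\in\mathbb R$ and $B$ symmetric of order $n-1$, put
$$\Phi(z,u,B)=(M,\tau(z)),\qquad M=(s-u)xx^T+xp^T+px^T+UBU^T.$$
As $B$ varies, $M$ runs through the symmetric matrices satisfying $Mx=b(m)v-ux+y$. Hence, for each $\tau_0\in(1,2)$, the preimages of $(W,\tau_0)$ correspond bijectively to the elements of $\mathcal X$.

The map $\Phi$ is locally Lipschitz between spaces of equal dimension. Let $\widetilde Y$ be the compression of $M+uI-b'(m)vv^T$ to $x^\perp$. Differentiating the equation for $Mx$ shows that the component of $\dot Mx$ in $x^\perp$ is $\dot y-\widetilde Y\dot x$. This component and $\dot\tau$ depend only on $\dot z$. Up to terms in $\dot z$, the remaining components are $x^T\dot Mx=-\dot u$ and $U^T\dot MU=\dot B$. The derivative is thus block triangular, and by (4) its absolute determinant is

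$$\big|\det\big(\widetilde Y\operatorname{diag}(d_i/\tau)+\operatorname{diag}(1-d_i)\big)\big|=\Big|\sum_S\pi_S\det\widetilde Y_S\Big|. \tag{10}$$

Here $\widetilde Y_S$ is a principal submatrix in the basis $(f_i)$.

The GOE density at $M$ is the product of the $N(0,2)$ density at $s-u$, of $\varphi_{n-1}(p)$, and of the GOE density at $B$. Under the resulting law of $(u,B)$, the matrix $\widetilde Y_S$ is distributed as $Y$, up to an orthogonal change of basis. The area formula [9] and the triangle inequality give (6).

Next consider $(z,\tau')\mapsto(\tau'x-y-b(m)v,\tau(z))$ on $\Omega_1\times(0,\infty)$. Its Jacobian is (10) with $\widetilde Y$ replaced by the compression of $\tau'I-b'(m)vv^T$. Its first component is $(\tau'-s)x-p$, at which the Gaussian density equals $\varphi_1(\tau'-s)\varphi_{n-1}(p)$. Applying the area formula and dropping the absolute value gives (7).

When $b=0$, all terms of this last Jacobian are nonnegative, so
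$$\int_\Omega F(z)\,dz=\int\!\!\int_0^\infty F(\tau x-y)\,\tau^j\,d\tau\,d\rho$$
for every Borel $F\ge0$. Taking $F=f\cdot\varphi_n\circ G$ gives (8).

Finally, let $K$ be polyhedral. For almost every $z$, the multiplier $y$ lies in the relative interior of the face dual to the face $F$ of $x$. Under this condition, $x$ is a local solution if and only if $\langle x,Ax\rangle$ is the least eigenvalue of the compression of $A$ to $\operatorname{span}F$ [19, Theorems 2 and 5; the case $F=K$ is immediate]. This means that $\widetilde Y_S\succeq0$ for the only $S$ contributing to (10). The area formula now gives (9). □

## 3 Determinants of Gaussian truncations

We compare the integrands in (6) and (7). With the notation (5), put
$$T_j(s)=\mathbb E[\tau^j;\tau>0],\qquad Q=T_j(s)+|\theta|\,T_{j-1}(s).$$
The function $\tau^je^{-(\tau-s)^2/2}$ attains its maximum $M_j(s)$ over $\tau\geq0$ at
$$\bar\tau=\frac{s+\bar u_j(s)}2,\qquad\text{where }\ \bar u_j(s)=\sqrt{s^2+4j}.$$
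Thus $\bar\tau(\bar\tau-s)=j$. Differentiating the maximum gives

$$\Lambda_j'(s)=\bar u_j(s)/2,\qquad\text{where }\ \Lambda_j(s)=s^2/4+\log M_j(s). \tag{11}$$

In the rest of this section $s\ge0$. The logarithm of the maximized function has second derivative at most $-1$ everywhere, and at least $-2$ to the right of $\bar\tau$. Also $T_j/T_{j-1}\ge T_1/T_0\ge\sqrt{2/\pi}$, by log-convexity of moments. Consequently,

$$T_j\le M_j\le7\,\mathbb E[\tau^j;\bar\tau\le\tau\le\bar\tau+1],\qquad T_{j-1}\le2T_j. \tag{12}$$

**Lemma 1** *For real $\lambda$, let $\Delta_j(\lambda)=(\mathbb E\det(W_j+\lambda I)^2)^{1/2}$. Then $\mathbb E\Delta_j(u)\le4(j+1)^2M_j(s)$. In particular, for $j<n$ and every real $\theta$,*

$$\mathbb E|\det Y|\le28\,n^2Q. \tag{13}$$

*Proof* Assume $j\geq1$. Kösters' generating function [13], specialized to the GOE, reads
$$\sum_{j\ge0}\Delta_j(\lambda)^2\frac{\zeta^j}{j!}=\frac{\exp(\lambda^2\zeta/(1+\zeta))}{(1-\zeta)^{5/2}(1+\zeta)^{1/2}},\qquad 0<\zeta<1.$$
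Bound one term by the whole sum, take the square root, and integrate against $N(s,2)$:
$$\mathbb E\Delta_j(u)\le\sqrt{2\,j!}\;\zeta^{-j/2}(1-\zeta)^{-7/4}\exp\frac{s^2\zeta}{2(1-\zeta)}.$$
Choose $\zeta=j/(\bar\tau^2+1)$. Since $\bar\tau^2=j+s\bar\tau$, one has
$$1-\zeta\ge\frac1{j+1},\qquad \zeta^{-j/2}\le\sqrt e\,\bar\tau^jj^{-j/2},\qquad \frac{s^2\zeta}{1-\zeta}\le\frac{sj}{\bar\tau}=j-(\bar\tau-s)^2.$$
The first assertion follows from $j!\le e\sqrt j\,(j/e)^j$. For (13), use (12) and
$$\det Y=\det(W_j+uI)-\theta\det(W_{j-1}+uI),$$
where $W_{j-1}$ is the leading submatrix of $W_j$. □

The next lemma says that a rank-one term of size at most about $\sqrt j$ hardly moves the spectral edge. The use of a Riccati recursion for spiked matrices follows [6].

**Lemma 2** *Let $j\ge1$, $d>0$, $r=\sqrt j+2d$ and $\theta\le\sqrt j+d$. Then*
$$\mathbb P\big(W_j+(r+j/r)I-\theta e_je_j^T\not\succ0\big)\le(j+1)^2e^{-d^3/(6r)}.$$

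*Proof* An orthogonal change of basis fixing $e_j$ makes $W_j$ tridiagonal, with diagonal entries $a_l\sim N(0,2)$ and off-diagonal entries $\chi_1,\dots,\chi_{j-1}$. These are independent, and $\chi_l^2$ is chi-squared with $l$ degrees of freedom [8]. Set $r_0=r$, $\chi_0=0$, and
$$r_l=r+j/r+a_l-\chi_{l-1}^2/r_{l-1},\qquad X_l=r-r_l.$$
The pivots of the matrix in question are $r_1,\dots,r_{j-1},r_j-\theta$. They are positive if $X_l<d$ for all $l\le j$.

Put $q=\sqrt j/r$. When $X_{l-1}<d$, one has $r_{l-1}>\sqrt j+d$ and
$$X_l=-a_l+\frac{\chi_{l-1}^2-j}{r_{l-1}}+\frac{jX_{l-1}}{r\,r_{l-1}}\le-a_l+\frac{\chi_{l-1}^2-j}{r_{l-1}}+q\max(X_{l-1},0).$$
Let $\alpha=(1-q)d/6$ and $h_l=\mathbb E[e^{\alpha X_l};X_1,\dots,X_{l-1}<d]$. We have $\alpha/r_{l-1}\le1/4$, and $\mathbb Ee^{\lambda(\chi_{l-1}^2-j)}\le e^{2j\lambda^2}$ for $0\le\lambda\le1/4$. Conditioning on the past and using Jensen's inequality gives
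$$h_l\le e^{3\alpha^2}(1+h_{l-1}^q),\qquad h_0=1.$$
By induction, $h_l\le(l+1)e^{3\alpha^2/(1-q)}$. The probability that some $X_l\ge d$ is therefore at most
$$\sum_{l=1}^jh_le^{-\alpha d}\le(j+1)^2e^{-(1-q)d^2/12}.$$
It remains to note that $1-q=2d/r$. □

**Proposition 2** *Let $j<n$, $\eta\ge1$, $s\ge2\eta$ and $\theta\le\sqrt j+\eta/4$. With $\delta=Cn^3\exp(-c\eta^3/(\eta+\sqrt n))$, one has*

$$\mathbb E\big[|\det Y|;\,u<\bar u_j(s)-\eta\big]\le\delta Q, \tag{14}$$

$$\mathbb E|\det Y|\le T_j(s)-\theta T_{j-1}(s)+\delta Q. \tag{15}$$

*Proof* Put $s'=s-\eta\ge\eta$ and $u_0=\bar u_j(s')$. Then $u_0\ge\bar u_j(s)-\eta$. On $\{u<u_0\}$, the ratio of the $N(s,2)$ density to the $N(s',2)$ density is at most $\exp(\eta u_0/2+(s'^2-s^2)/4)$. For $k\in\{j-1,j\}$ with $k\geq0$, Lemma 1 and (11) give
$$\mathbb E[\Delta_k(u);u<u_0]\le4n^2M_k(s)\exp\Big(-\frac12\int_{s'}^s(\bar u_k(\lambda)-u_0)\,d\lambda\Big).$$
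On the interval of integration, $\bar u_k\ge\bar u_j-2/\eta$ and $\bar u_j'\ge\eta/(\eta+2\sqrt n)$. The exponent is thus at most $1-\eta^3/(4\eta+8\sqrt n)$. By (12),
$$\mathbb E[|\det Y|;u<u_0]\le\delta Q,$$
which proves (14).

Let $r=\sqrt j+\eta/2$. The maximizer $\bar\tau$ associated with $s'$ is at least $r$, so $u_0\ge r+j/r$. For each $u\ge u_0$, apply Lemma 2 with $d=\eta/4$, followed by the Cauchy–Schwarz inequality and Lemma 1. This gives
$$\mathbb E[|\det Y|;u\ge u_0,\ Y\not\succ0]\le\delta Q.$$
Hence $\mathbb E|\det Y|\le\mathbb E\det Y+\delta Q$.

The polynomials $\mathbb E\det(W_j+\lambda I)$ are the Hermite polynomials, with exponential generating function $e^{\lambda\zeta-\zeta^2/2}$. Averaging over $\lambda\sim N(s,2)$ turns this function into $e^{s\zeta+\zeta^2/2}$. Therefore
$$\mathbb E\det Y=\mathbb E[\tau^j-\theta\tau^{j-1}].$$
Since $\mathbb E[|\tau|^k;\tau<0]\le e^{-s^2/2}T_k(0)\le e^{-s^2/2}T_k(s)$, we obtain (15). □

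## 4 Uniqueness and law of the correlated critical vector

We return to the model (2) and write $V=\|v\|^2$. The first lemma disposes of exceptional sets in (8).

**Lemma 3** *Let $G(z)=z-h(z)v$, where $h:\Omega'\to[0,\|v\|]$ is a Borel function on a Borel set $\Omega'\subset\mathbb R^n$. If $G(\Omega')\subset\mathcal E$, then*
$$\int_{\Omega'}\varphi_n(G(z))\,dz\le4(1+V)\,\mathbb P\big(\operatorname{dist}(g,\mathcal E)\le1\big)^{1/2}.$$

*Proof* Let $e=v/\|v\|$. Split $\Omega'$ into at most $1+V$ pieces according to the integer part $k$ of $h(z)\|v\|$. On one piece, put $z'=z-ke$. Then $\operatorname{dist}(z',\mathcal E)\le1$ and $\varphi_n(G(z))\le\varphi_n(z')\exp|\langle e,z'\rangle|$. Apply the Cauchy–Schwarz inequality and $\mathbb E\exp(2|\langle e,g\rangle|)<16$. □

A bound on the mean number of critical vectors gives uniqueness only if at least one is known to exist. To force existence, we place a barrier below the level $t\in(0,\|v\|]$. In this section, take

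$$b(m)=m+\frac{\max(t-m,0)^2}{m},\qquad m>0. \tag{16}$$

This function is $C^1$ and equals $m$ for $m\ge t$. It satisfies
$$b(m)\ge m,\qquad b'(m)\le1,\qquad s=m\,b(m)\ge t^2/2.$$
Moreover, $b'(m)>0$ exactly when $m>t/\sqrt2$. In that range $b(m)\le\|v\|$ for $m\le\|v\|$, so Lemma 3 applies there.

The hypothesis $v\in K$ enters through $\langle y,v\rangle\ge0$. For $z=\tau x-y$ with $m>0$, it gives

$$\langle G(z),v\rangle\le\tau m-b(m)V\le m\big(\tau-s-(V-m^2)\big). \tag{17}$$

**Lemma 4** *The set $\mathcal Z$ has at most one element with $m\le t/\sqrt2$. If $\langle g,v\rangle>-t^3/3$, it has at most one element in all.*

*Proof* The function $\tau(\lambda)=\|\Pi(g+\lambda v)\|$ is convex. Where it is positive, its derivative is $m(\lambda)=\langle v,x(g+\lambda v)\rangle$. The elements of $\mathcal Z$ correspond to the zeros of
$$H(\lambda)=\lambda-b(m(\lambda))$$
on the interval where $\tau>0$ and $m>0$. Since $m$ is nondecreasing, $H$ is strictly increasing on the subinterval where $m\le t/\sqrt2$. This proves the first assertion.

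The product $\tau m=\langle v,\Pi(g+\lambda v)\rangle$ is $V$-Lipschitz. Thus $0\le m'\le(V-m^2)/\tau$ almost everywhere, and
$$H'\ge1-\max(b'(m),0)\,\frac{V-m^2}{\tau}.$$
The right-hand side is continuous, and it equals 1 where $m\le t/\sqrt2$. At a zero with $m>t/\sqrt2$, inequality (17) and the hypothesis give
$$\tau-(V-m^2)\ge s+\frac{\langle g,v\rangle}m>\frac{t^2}2-\frac{\sqrt2\,t^2}3>0.$$
So the locally Lipschitz function $H$ is strictly increasing near each of its zeros. It therefore has at most one. □

Let $\mathcal X_t$ be the set of pairs $(x,y)$ formed by a critical vector of (1) with $\langle v,x\rangle>t$ and its multiplier. Let
$$\mathcal Z_t=\big\{\big(x(g+mv),\,y(g+mv)\big):m>t\text{ solves (3)}\big\}.$$

**Theorem 1** *Let $K$ be any closed convex cone, $v\in K\setminus\{0\}$, $A=W-vv^T$ and $0<t\le\|v\|$. Then $\mathbb E\operatorname{card}\mathcal X_t\le1+\varepsilon_t$. Moreover, $W$ and $g$ can be coupled so that the following hold with probability at least $1-\varepsilon_t$:*

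*(a) $\mathcal X_t=\mathcal Z_t$, and this set has at most one element.*

*(b) If $(x,y)$ is that element, then $x$ is the unique minimizer of the quadratic form on $\{x'\in K\cap\mathbb S_n:\langle v,x'\rangle>t\}$. In particular, $x$ is a strict local solution to (1).*

*Proof* By enlarging $C$, we may assume $t^2\ge32$. Put $\eta=t^2/4$ and use the function (16). Then $\mathcal X_t$ and $\mathcal Z_t$ are the parts of $\mathcal X$ and $\mathcal Z$ on which $m>t$.

*Step 1: $\mathcal X$ is nonempty.* Let $\psi$ be the primitive of $b$ that equals $m^2/2$ for $m\ge t$. It tends to $-\infty$ as $m\downarrow0$. Hence

$$\langle x,Wx\rangle-2\psi(\langle v,x\rangle) \tag{18}$$

attains its minimum on the nonempty set $\{x\in K\cap\mathbb S_n:\langle v,x\rangle>0\}$. By the first-order condition, every minimizer yields an element of $\mathcal X$.

*Step 2: the comparison integral.* By (12), (8) and Lemma 3,

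$$\int\max(\theta,0)\,T_{j-1}\,d\nu\le2V\int_{m>t/\sqrt2}T_j\,d\nu\le8V(1+V). \tag{19}$$

Thus (7) applies to bounded $f$. For a Borel set $B\subset\mathcal N$, let $\mu_Z(B)$ be the probability that $\mathcal Z$ is a singleton contained in $B$. Define $\mu_X$ in the same way.

Call $z$ exceptional if $m>t/\sqrt2$ and $\langle G(z),v\rangle\le-t^3/3$. In (7), let $f$ be the indicator that $(x,y)\in B$ and $\tau x-y$ is not exceptional. By Lemma 4, the left-hand side is at most $\mu_Z(B)+\mathbb P(\langle g,v\rangle\le-t^3/3)$.

At exceptional points $\theta\ge0$, so $\tau^j-\theta\tau^{j-1}\le\tau^j$. By (8) and Lemma 3, restoring these points adds at most $\varepsilon_t$ to the right-hand side of (7). Therefore

$$\int_B(T_j-\theta T_{j-1})\,d\nu\le\mu_Z(B)+\varepsilon_t. \tag{20}$$

The same argument bounds this integral by $2+4(1+V)$. Together with (19), this gives

$$\int Q\,d\nu\le C(1+V)^2. \tag{21}$$

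*Step 3: triples with large $\theta$.* Call a triple irregular if $\theta>\sqrt j+\eta/4$, and regular otherwise. An irregular triple has $m>t/\sqrt2$ and $V-m^2\ge\theta$. If $\bar\tau\le\tau\le\bar\tau+1$, then $\tau-s\le\sqrt j+1$, and (17) yields
$$\langle G(\tau x-y),v\rangle\le m(1-\eta/4)\le-t^3/50.$$
Using (12), (8) and Lemma 3 in turn, we get

$$n^2\int_{\rm irregular}Q\,d\nu\le Cn^2(1+V)^2e^{-ct^6/V}\le\varepsilon_t. \tag{22}$$

*Step 4: conclusion.* In (6), use (15) on regular triples and (13) on irregular ones. By (20)–(22),

$$\mathbb E\operatorname{card}(\mathcal X\cap B)\le\mu_Z(B)+\varepsilon_t\qquad\text{for every Borel set }B. \tag{23}$$

In particular, $\mathbb E\operatorname{card}\mathcal X\le1+\varepsilon_t$. By Step 1, $\mathcal X$ is a singleton with probability at least $1-\varepsilon_t$.

Inequality (23) also gives $\mu_X(B)\le\mu_Z(B)+\varepsilon_t$ for every $B$. Hence the common part of the measures $\mu_X$ and $\mu_Z$ has mass at least $1-2\varepsilon_t$. Couple the two singletons maximally, and sample $W$ and $g$ from their conditional laws. This proves (a).

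When $\mathcal X$ is a singleton, its element gives the unique minimizer of (18). Since (18) equals $\langle x,Ax\rangle$ for $m>t$, part (b) follows. □

**Example 1** For the Pareto cone, the pair in Theorem 1 is given by
$$x_i\propto\max(g_i+mv_i,0),\qquad y_i=\max(-g_i-mv_i,0).$$
For the positive semidefinite cone, $x$ is the normalized positive part of the symmetric matrix $g+mv$. Since the coupling gives equality, it also transfers discontinuous statistics, such as the support in the first case and the rank in the second.

**Remark 1** If $V$ is of order $\sqrt n$, then $\varepsilon_t\to0$ once $t/\|v\|$ exceeds a large multiple of $(\log n/n)^{1/6}$. The error bound does not depend on the cone.

## 5 When is the correlated critical vector a global solution?

Vectors negatively correlated with $v$ may compete with the one just found, as the case $K=\mathbb R^n$ shows. We exclude them by assuming $v\in K^+$. This is automatic for the infra-dual cones of [19], those with $K\subset K^+$.

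**Theorem 2** *Let $K$ be a closed convex cone, $v\in K\cap K^+$, $v\neq0$, and $A=W-vv^T$.*

*(a) Suppose $V>\omega$ and put $t=(V-\omega)/(4\sqrt V)$. With probability at least $1-\varepsilon_t$, problem (1) has a unique global solution, and this solution with its multiplier is the only element of $\mathcal X_t$.*

*(b) Put $\kappa=\mathbb E\langle v,\Pi g\rangle/(\omega\|v\|)$ and $t=\kappa\|v\|/2$. With probability at least*
$$1-\varepsilon_t-C(n+V)^5e^{-c\kappa^2\omega^2},$$
*the same conclusion holds and (1) has no other critical vector.*

*Proof* (a) We may again assume $t^2\ge32$, and we keep the notation of Theorem 1. Put $a=\|\Pi g\|$ and $\xi=\langle g,v\rangle/\sqrt V$. Let $\mathcal E$ be the set of $g$ that violate one of the inequalities
$$|a-\omega|\le t^2,\qquad|\xi|\le t^3/(4\sqrt V).$$
Gaussian concentration gives $\mathbb P(\operatorname{dist}(g,\mathcal E)\le1)\le Ce^{-ct^6/V}$.

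Fix $g\notin\mathcal E$. Then $a<V$ and $|\xi|\le t^2$. With $\tau(\lambda)$ as in Lemma 4, put $\Psi(\lambda)=2\tau(\lambda)-\lambda^2$. Integrating the inequality $\langle v,\Pi z\rangle\ge\langle v,z\rangle$ along $z=g+\lambda v$ gives
$$\tau(\lambda)^2\ge a^2+2\lambda\sqrt V\,\xi+\lambda^2V,\qquad\lambda\ge0.$$
At $\lambda=(V-a^2/V)^{1/2}$, this yields $\tau\ge V-2|\xi|$. Since $V+\omega^2/V=2\omega+16t^2$, we get
$$\max_{\lambda\ge0}\Psi\ge V+a^2/V-4|\xi|\ge2\omega+10t^2.$$
This exceeds $\Psi(0)=2a$, so a maximizer $m$ is positive. By convexity of $\tau$, it satisfies $\tau'(m)=m$ and $\Psi(m)\le2a+m^2$. Thus $m$ solves (3) and $m>t$. By Lemma 4, it gives the only element of $\mathcal Z$, and that element satisfies

$$2\tau-s\ge2\omega+10t^2. \tag{24}$$

Theorem 1 now shows that $\mathcal X_t$ is a singleton with probability at least $1-\varepsilon_t$.

Put $\ell=2\omega+2t^2$. We use (6) to count the elements of $\mathcal X_t$ with $u=-\langle x,Ax\rangle\le\ell$. There are three kinds of triples.

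- Irregular triples contribute at most $\varepsilon_t$, by (13) and (22).
- Regular triples with $\bar u_j(s)>\ell+\eta$ contribute at most $\varepsilon_t$, by (14) and (21).
- For the remaining triples, every $\tau\in[\bar\tau,\bar\tau+1]$ satisfies $2\tau-s\le\ell+\eta+2<2\omega+3t^2$. By (24), $G(\tau x-y)\in\mathcal E$. Their contribution is at most $\varepsilon_t$, by (13), (12), (8) and Lemma 3.

So the element of $\mathcal X_t$ has value less than $-\ell$ with probability at least $1-\varepsilon_t$.

It remains to examine vectors of small overlap. For unit vectors $x,x'$,
$$\mathbb E\big(\langle x,Wx\rangle-\langle x',Wx'\rangle\big)^2=4(1-\langle x,x'\rangle^2)\le4\|x-x'\|^2.$$
The Sudakov–Fernique inequality gives $\mathbb E\min_{K\cap\mathbb S_n}\langle x,Wx\rangle\ge-2\omega$. By concentration, this minimum is at least $-2\omega-t^2$ with probability at least $1-e^{-t^4/4}$. On that event, every feasible $x$ with $0\le\langle v,x\rangle\le t$ has value at least $-\ell$. Since $v\in K^+$, every global solution must then come from $\mathcal X_t$.

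(b) Apply (6) with $b(m)=m$. By (13), (12) and (8), the mean number of critical vectors with $0\le m\le t$ is at most
$$Cn^2(1+V)\int_{\{0\le m\le t\}}\varphi_n(z-mv)\,dz.$$
The function $\|\Pi(\cdot)\|$ is convex, and its derivative at $z$ in the direction $v$ is $m\le t$. Hence $z-mv$ belongs to $\mathcal E=\{F\le0\}$, where
$$F(g)=\frac{\langle v,\Pi g\rangle-t\|\Pi g\|}{\|v\|}.$$
The function $F$ is 2-Lipschitz and has mean $\kappa\omega/2$. Lemma 3 and Gaussian concentration bound the mean number above by $C(n+V)^5e^{-c\kappa^2\omega^2}$.

No feasible vector has $m<0$. Theorem 1 leaves at most one critical vector with $m>t$, and a global solution always exists. □

**Corollary 1** *Let $K_n\subset\mathbb R^n$ be infra-dual, and let $v_n\in K_n$ satisfy $\|v_n\|^2=\beta\sqrt n$ for a fixed $\beta>\limsup\omega(K_n)/\sqrt n$. Under a suitable coupling, outside an event of exponentially small probability, the global solution of (1) is unique and equals*
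$$\frac{\Pi(g+mv_n)}{\|\Pi(g+mv_n)\|},$$
*where $m$ is the largest solution of (3). For self-dual cones, this applies to every $\beta>1/\sqrt2$.*

*Proof* In Theorem 2(a), $t$ is of order $n^{1/4}$, so $\varepsilon_t$ is exponentially small. Combine this with Theorem 1. For a self-dual cone, Moreau's decomposition gives $\omega^2\le\mathbb E\|\Pi g\|^2=n/2$. □

For the Pareto cone and $\beta\le1/\sqrt2$, there are signals whose normalized overlap with the global solution tends to zero [16, Theorem 3].

## 6 The mean number of local minimal values

We now describe the window in which uniqueness sets in. Let $\mathrm{TW}$ have the GOE Tracy–Widom law, and put
$$\Theta(a)=2e^{-a^3/3}\,\mathbb E\,e^{a\,\mathrm{TW}},\qquad a\in\mathbb R.$$
We use two known facts about the largest eigenvalue $\lambda_k$ of $W_k$. First, $k^{1/6}(\lambda_k-2\sqrt k)$ converges in law to $\mathrm{TW}$ [20]. Second,

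$$\mathbb P\big(k^{1/6}|\lambda_k-2\sqrt k|\ge r\big)\le Ce^{-cr^{3/2}},\qquad r\geq0. \tag{25}$$

For $r\le2k^{2/3}$ this follows from [14, Theorem 1], and for larger $r$ from Gaussian concentration.

Set
$$L_j(s,\theta)=\mathbb E[\det Y;Y\succ0],\qquad R_j(s,\theta)=L_j(s,\theta)/T_j(s),$$
where $s$ may now have either sign.

**Lemma 5** *One has $R_j(0,0)=2$, and $R_j(s,\theta)\le Ce^{\gamma^2}$ whenever $|s|,|\theta|\le|\gamma|$. As $j\to\infty$,*
$$R_j(2aj^{1/6},\theta)\to\Theta(a),$$
*uniformly for $a$ and $\theta j^{-1/6}$ in bounded sets.*

*Proof* Apply (9) to the cone $\mathbb R^{j+1}$, with no spike and $f(u)=e^{su/2}$. The local solutions are the two unit eigenvectors of the least eigenvalue. With $c_j=(2\pi)^{-j/2}\operatorname{area}(\mathbb S_{j+1})$, we obtain
$$2\,\mathbb Ee^{s\lambda_{j+1}/2}=c_je^{s^2/4}L_j(s,0).$$
Polar coordinates give $\mathbb Ee^{s\chi_{j+1}}=c_je^{s^2/2}T_j(s)$. Consequently,

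$$R_j(s,0)=\frac{2e^{s^2/4}\,\mathbb Ee^{s\lambda_{j+1}/2}}{\mathbb Ee^{s\chi_{j+1}}}=\frac{2\,T_j(0)\,\mathbb Ee^{s\lambda_{j+1}/2}}{e^{s^2/4}\,T_j(s)}. \tag{26}$$

In particular, $R_j(0,0)=2$. Taking a Schur complement in the last coordinate shows that $|L_j(s,\theta)-L_j(s,0)|\le|\theta|L_{j-1}(s,0)$. Hence

$$|R_j(s,\theta)-R_j(s,0)|\le|\theta|\,R_{j-1}(s,0)\,\frac{T_{j-1}(s)}{T_j(s)}. \tag{27}$$

By (25), $|\mathbb E\lambda_{j+1}/2-\mathbb E\chi_{j+1}|\le C$. In the first quotient of (26), apply Gaussian concentration to the numerator and Jensen's inequality to the denominator. This gives $R_j(s,0)\le2e^{s^2/2+C|s|}$. Since $T_{j-1}/T_j\le T_0/T_1\le C(1+|s|)$, the uniform bound follows from (27).

Now let $s=2aj^{1/6}$. Laplace's method gives $T_j(s)/M_j(s)\to2^{-1/2}$, uniformly for bounded $a$. By (11),
$$\log\frac{e^{s^2/4}T_j(s)}{T_j(0)}=\Lambda_j(s)-\Lambda_j(0)+o(1)=s\sqrt j+\frac{a^3}3+o(1).$$
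Substitution in (26) yields
$$R_j(s,0)=(2+o(1))\,e^{-a^3/3}\,\mathbb E\exp\big(aj^{1/6}(\lambda_{j+1}-2\sqrt j)\big).$$
By (25) and convergence in law, this tends to $\Theta(a)$ locally uniformly. Finally, $T_{j-1}/T_j=O(j^{-1/2})$ in this range, so the right-hand side of (27) tends to zero. □

**Theorem 3** *Let $K_n\subset\mathbb R^n$ be pointed polyhedral cones with projections $\Pi_n$ and widths $\omega_n\to\infty$. Let $w_n$ be unit vectors and $\gamma_n$ real numbers such that*
$$\frac{\mathbb E\langle w_n,\Pi_ng\rangle}{\omega_n}\to\kappa,\qquad\frac{\gamma_n}{\omega_n^{1/3}}\to\gamma\in\mathbb R.$$
*Then*
$$\mathbb E\operatorname{card}\sigma_{\rm locmin}(W_n-\gamma_nw_nw_n^T,\,K_n)\longrightarrow\Theta(\gamma\kappa^2/2).$$

*Proof* Almost surely, the compression of $A$ to the span of each nonzero face has a simple least eigenvalue. By pointedness, each face then produces at most one local solution. Two distinct local solutions $x,x'$ have equal values only on a null set, because the difference of the corresponding eigenvalues is locally a smooth function of $A$ with nonzero gradient $xx^T-x'x'^T$. It therefore suffices to count local solutions.

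Take $v=w_n$ and $b(m)=\gamma_nm$ in Proposition 1. Since $K_n$ is polyhedral, $j$ and $\theta$ are functions of $x$. By (9) and (8), the required mean equals

$$\int_\Omega R_j(s,\theta)\,\varphi_n(G(z))\,dz,\qquad s=\gamma_nm^2,\quad|\theta|\le|\gamma_n|. \tag{28}$$

Fix $\epsilon\in(0,1/2)$. Let $\mathcal T$ be the set of $z\in\Omega$ such that
$$|\tau/\omega_n-1|\le\epsilon,\qquad|m-\kappa|\le\epsilon,\qquad|\sqrt j/\omega_n-1|\le\epsilon.$$
For large $n$, we have $\mathbb P(g\notin\mathcal T)\le Ce^{-c\epsilon^2\omega_n^2}$. For the first two conditions, this is Gaussian concentration. For the third, use in addition that $\tau(g)$, conditionally on $j$, has the law of $\chi_{j+1}$, by (8) with $b=0$.

We have $\varphi_n(G(z))\le\varphi_n(z)\exp|\gamma_n\langle w_n,z\rangle|$. By Lemma 5 and the Cauchy–Schwarz inequality, the part of (28) outside $\mathcal T$ is at most
$$C\exp(2\gamma_n^2-c\epsilon^2\omega_n^2)=o(1).$$

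On $\mathcal T$, the map $G$ coincides with
$$\widetilde G(z)=z-\gamma_n\frac{\langle w_n,\Pi_nz\rangle}{\max(\|\Pi_nz\|,\omega_n/2)}\,w_n.$$
The perturbation of the identity has one-dimensional range and Lipschitz constant at most $2|\gamma_n|/\omega_n=o(1)$. Thus $\widetilde G$ is a bijection with Jacobian $1+o(1)$ uniformly, and $\int\varphi_n(\widetilde G)\to1$. The preceding Cauchy–Schwarz estimate applies to $\widetilde G$ too, so $\int_{\mathcal T}\varphi_n(G)\to1$.

Finally, $s/(2j^{1/6})=\gamma\kappa^2/2+O(\epsilon)+o(1)$ on $\mathcal T$. Apply Lemma 5, let $n\to\infty$, and then let $\epsilon\to0$. □

**Remark 2** Without a spike, (28) equals $2\,\mathbb P(\Pi g\ne0)$ in every dimension, in agreement with $\Theta(0)=2$. Jensen's inequality shows that $\Theta(a)\to\infty$ as $a\to-\infty$. The tail asymptotics $\mathbb P(\mathrm{TW}>r)\sim\frac12\int_r^\infty\mathrm{Ai}$ [3] and the identity $\int e^{ar}\mathrm{Ai}(r)\,dr=e^{a^3/3}$, valid for $a>0$, give $\Theta(a)\to1$ as $a\to+\infty$.

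We end with the Pareto cone and Gaussian matrices whose entries have a common mean.

**Corollary 2** *Let $A_n=W_n-\mu_n\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones.*

*(a) If $\mu_n(n/2)^{5/6}/\pi\to a\in\mathbb R$, then $\mathbb E\operatorname{card}\sigma_{\rm locmin}(A_n,\mathbb R^n_+)\to\Theta(a)$.*

*(b) There is an absolute constant $C_0$ such that, if $C_0(\log n)^{1/3}n^{-5/6}\le\mu_n\le1$, then $\sigma(A_n,\mathbb R^n_+)$ is a singleton with probability tending to one.*

*Proof* For $w_n=\mathbf 1/\sqrt n$, one has $\omega_n\sim\sqrt{n/2}$ and $\mathbb E\langle w_n,\Pi g\rangle/\omega_n\to\pi^{-1/2}$. Part (a) is Theorem 3 with $\gamma_n=n\mu_n$. Part (b) is Theorem 2(b) with $v=\sqrt{\mu_n}\,\mathbf 1$, for which $t^2$ is of order $n\mu_n$. □

## References

1. Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)
2. Auffinger, A., Ben Arous, G., Černý, J.: Random matrices and complexity of spin glasses. Comm. Pure Appl. Math. **66**, 165–201 (2013)
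3. Baik, J., Buckingham, R., DiFranco, J.: Asymptotics of Tracy–Widom distributions and the total integral of a Painlevé II function. Comm. Math. Phys. **280**, 463–497 (2008)
4. Bandeira, A.S., Kunisky, D., Wein, A.S.: Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243 (2020)
5. Belius, D., Černý, J., Nakajima, S., Schmidt, M.A.: Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. J. Stat. Phys. **186** (2022)
6. Bloemendal, A., Virág, B.: Limits of spiked random matrices I. Probab. Theory Related Fields **156**, 795–825 (2013)
7. Deshpande, Y., Montanari, A., Richard, E.: Cone-constrained principal component analysis. Adv. Neural Inf. Process. Syst. **27** (2014)
8. Dumitriu, I., Edelman, A.: Matrix models for beta ensembles. J. Math. Phys. **43**, 5830–5847 (2002)
9. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
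10. Fyodorov, Y.V.: High-dimensional random fields and random matrix theory. Markov Process. Related Fields **21**, 483–518 (2015)
11. Fyodorov, Y.V., Le Doussal, P.: Topology trivialization and large deviations for the minimum in the simplest random optimization. J. Stat. Phys. **154**, 466–490 (2014)
12. Iusem, A., Seeger, A.: On convex cones with infinitely many critical angles. Optimization **56**, 115–128 (2007)
13. Kösters, H.: On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. Electron. Commun. Probab. **13**, 435–447 (2008)
14. Ledoux, M., Rider, B.: Small deviations for beta ensembles. Electron. J. Probab. **15**, 1319–1343 (2010)
15. McCoy, M.B., Tropp, J.A.: From Steiner formulas for cones to concentration of intrinsic volumes. Discrete Comput. Geom. **51**, 926–963 (2014)
16. Montanari, A., Richard, E.: Non-negative principal component analysis: message passing algorithms and sharp asymptotics. IEEE Trans. Inform. Theory **62**, 1458–1484 (2016); numbering as in arXiv:1406.4775
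17. Nishijima, M.: Uniform symmetric spectral finiteness of cones definable in o-minimal structures. arXiv:2611.13376 (2026)
18. Panahi, A.: A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310 (2026)
19. Seeger, A., Torki, M.: Local minima of quadratic forms on convex cones. J. Global Optim. **44**, 1–28 (2009)
20. Tracy, C.A., Widom, H.: On orthogonal and symplectic matrix ensembles. Comm. Math. Phys. **177**, 727–754 (1996)
21. Yi, Y., Neykov, M.: Non-sparse PCA in high dimensions via cone projected power iteration. arXiv:2005.07587 (2020)
22. Zähle, M.: Integral and current representation of Federer's curvature measures. Arch. Math. **46**, 557–567 (1986)
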